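# The Price of Random Machine Assignments in Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much total weighted completion time is lost when jobs with release dates are assigned to identical parallel machines independently and uniformly at random. For preemptive scheduling with unit weights on $m$ machines, the worst-case loss is a factor of exactly $3/2-1/(2m)$, the same as without release dates. This factor is attained on-line, and no assignment rule that ignores the job data does better. For preemptive scheduling with arbitrary weights, the worst case over all $m$ lies between $3/2$ and $1.534$, and an on-line algorithm in which each machine sees only its own jobs is $1.615$-competitive. Without preemption, release dates do raise the worst case, which then lies between $1.756$ and $1.85$.

The analysis also yields a randomized $(1.534+\varepsilon)$-approximation algorithm for preemptive scheduling with release dates on unrelated machines without migration. The best previous guarantee known to us is $1.99971$.

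**Key words.** approximation algorithm, randomized rounding, scheduling, release dates, on-line algorithm

**AMS subject classifications.** 90B35, 68W25, 68W27, 90C27

## 1. Introduction

The simplest way to distribute jobs over identical machines is to send each job, independently, to a machine chosen uniformly at random. We call this the *uniform assignment*. It needs no information about the jobs or the state of the machines. Schulz and Skutella [13] obtained it by rounding a linear program (LP). They showed that, with suitable sequencing, it loses a factor of at most $2$ in total weighted completion time. If all jobs are released simultaneously, the factor is $3/2$, and this is asymptotically tight. The bound of $2$ combines the losses from the assignment, the relaxation, and the sequencing rule. In this paper we ask what the assignment itself costs. In particular, do release dates make it more expensive?

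We consider the following model. There are $n$ jobs and $m$ machines, and a machine processes at most one job at a time. Job $j$ has a weight $w_j>0$, and on machine $i$ it has a processing time $p_{ij}>0$ and a release date $r_{ij}\ge0$. The objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. The machines are *identical* if $p_{ij}=p_j$ and $r_{ij}=r_j$ for all $i$, and *unrelated* in general. A preemptive schedule may interrupt a job finitely many times. On identical machines we let it resume the job on any machine. On unrelated machines we do not allow such migration. All schedules that we construct keep each job on one machine. We use the standard three-field notation.

Given an instance on identical machines, assign the jobs uniformly and then schedule each machine optimally. The *price of the uniform assignment* is the supremum, over all instances, of the expected value of this schedule divided by the optimal value. Preemption is either allowed in both schedules or in neither. In the on-line setting, a job and its data become known at its release date. A randomized on-line algorithm is $\rho$-competitive if, on every fixed instance, its expected value is at most $\rho$ times the off-line optimum.

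The closest earlier work is that of Im and Li [10], who improved on the factor $2$ of [13, 16] for unrelated machines. Their guarantees are $1.8786$ without preemption, and $1.99971$ with preemption but without migration. Their rounding treats jobs independently, so these numbers also bound the price of the uniform assignment. Without release dates, dependent rounding gives guarantees below $3/2$; see [3] and, recently, [18].

For the on-line version of $\mathrm P\,|\,r_j,\mathrm{pmtn}\,|\sum w_jC_j$, Megow and Schulz [11] gave a deterministic $2$-competitive algorithm. Correa and Wagner [5] gave a randomized algorithm whose ratio is below $2$ and tends to $2$ as $m$ grows. Sitters [15] obtained a ratio that tends to $1.791$. For unit weights, he showed that the shortest remaining processing time rule (SRPT), with migration, is $5/4$-competitive. The schemes of Günther et al. [9] approximate optimal competitive ratios but do not provide explicit values. Chekuri et al. [4] studied the uniform assignment for flow time with resource augmentation, and Megow and Zondervan [12] determined the power of migration for jobs with deadlines.

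The answer to our question depends on preemption. With preemption and unit weights, release dates do not raise the price at all. With preemption and arbitrary weights, they raise its worst case over all $m$ by at most $0.034$. Without preemption, they raise it by more than $1/4$. Table 1.1 lists the results. We do not determine the exact price in either weighted case.

| Model | Known | New |
|---|---|---|
| *Identical machines, uniform assignment* | | |
| preemptive, unit weights, off-line or on-line | $[\frac32-\frac1{2m},\,2]$ [13] | exactly $\frac32-\frac1{2m}$ |
| preemptive, off-line | $[1.5,\,1.99971]$ [13, 10] | $[1.5,\,1.534]$ |
| preemptive, on-line | $[1.5,\,2]$ [13] | $[1.5,\,1.615]$ |
| non-preemptive, off-line | $[1.5,\,1.8786]$ [13, 10] | $[1.756,\,1.85]$ |
| *Unrelated machines, polynomial time* | | |
| preemptive, no migration | $1.99971$ [10] | $1.534+\varepsilon$ |
| preemptive, no migration, unit weights | $1.99971$ [10] | $3/2+\varepsilon$ |

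**Table 1.1.** *Bounds for jobs with release dates. Weights are arbitrary unless stated otherwise. The first row holds for each $m$; the others refer to the worst case over all $m$. All new algorithms are randomized.*

To our knowledge, $1.615$ also improves on every published explicit competitive ratio for $\mathrm P\,|\,r_j,\mathrm{pmtn}\,|\sum w_jC_j$ that is valid for all $m$, including those of algorithms that migrate jobs.

The paper is organized as follows. Section 2 proves the weighted off-line upper bounds in the general setting of unrelated machines. Section 3 gives the exact result for unit weights, and Section 4 analyzes the same on-line algorithm for arbitrary weights. Section 5 contains the non-preemptive lower bound. Section 6 derives the polynomial-time algorithms for unrelated machines, and Section 7 discusses open problems.

## 2. Rounding Fractional Schedules on Unrelated Machines

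We write $|A|$ for the measure of a set of times $A$. A *fractional schedule* is a family of independent random pairs $(i_j,A_j)$, one for each job. Here $i_j$ is a machine, and $A_j\subseteq[r_{i_jj},\infty)$ is a finite union of half-open intervals with $|A_j|=p_{i_jj}$. We require

$$\sum_j\Pr[i_j=i,\ s\in A_j]\le1\qquad\text{for every machine } i\text{ and time }s.\tag{2.1}$$

Fractional schedules are the continuous-time version of the solutions to the configuration LP in [10]. Once the pairs are drawn, we abbreviate $r_j=r_{i_jj}$ and $p_j=p_{i_jj}$, and put

$$d_j=\sup A_j,\qquad W_j=[r_j,d_j]\setminus A_j,\qquad u_j(t)=\frac{|A_j\cap[0,t]|}{p_j}.$$

Thus $d_j=r_j+p_j+|W_j|$. The *value* of the fractional schedule is $\sum_jw_j\mathrm E[d_j]$.

Every preemptive schedule on identical machines defines a fractional schedule of the same value. Let $A_j$ be the set of times at which $j$ is processed, and choose $i_j$ uniformly. Each time lies in at most $m$ of the sets, so (2.1) holds. We call such a fractional schedule *uniform*.

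Two lemmas control idle time.

**Lemma 2.1.** *Consider a single-machine schedule and a set $K$ of its jobs. Suppose that $k\in K$ is not processed before a date $s_k\ge0$, and call $k$ pending during $(s_k,C_k)$. Let $B_k\subseteq[s_k,\infty)$ satisfy $|B_k|\le p_k$. Then, for every $t$, the amount of time in $[0,t]$ during which some job of $K$ is pending is at least $\bigl|[0,t]\cap\bigcup_{k\in K}B_k\bigr|$.*

*Proof.* Let $t_0$ be the last time in $[0,t]$ at which no job of $K$ is pending. All jobs $k\in K$ with $s_k<t_0$ are complete by $t_0$. Hence the amount in question within $[0,t_0]$ is at least their total processing time, which is at least $|[0,t_0]\cap\bigcup_k B_k|$. Some job of $K$ is pending throughout $(t_0,t]$. ∎

For a fixed machine $i$, let $\chi_k(s)$ be the indicator of the event that $i_k=i$ and $s\in A_k$.

**Lemma 2.2.** *Fix $i$, $j$, $s$, and $\rho\ge1$. For $k\ne j$, let $f_k\ge0$ and $z_k\in[0,1]$ be functions of $(i_k,A_k)$ with $f_k+e^{-z_k}\le\rho$. Then*

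$$\sum_{k\ne j}\mathrm E[\chi_k(s)f_k]+\prod_{k\ne j}\bigl(1-\mathrm E[\chi_k(s)z_k]\bigr)\le\rho .$$

*Proof.* Put $\lambda=\sum_{k\ne j}\mathrm E[\chi_k(s)]$. By (2.1), $\lambda\le1$. Jensen's inequality, with the remaining mass $1-\lambda$ placed at $z=0$, bounds the product by

$$\exp\Bigl(-\sum_{k\ne j}\mathrm E[\chi_k(s)z_k]\Bigr)\le1-\lambda+\sum_{k\ne j}\mathrm E[\chi_k(s)e^{-z_k}].$$

The whole expression is therefore at most $1-\lambda+\lambda\rho\le\rho$. ∎

The following algorithm takes a fractional schedule and a continuous, strictly increasing function $a:[0,1]\to[0,1]$ with $a(0)=0$.

**Algorithm Priority Rounding**

1. Draw the pairs $(i_j,A_j)$ and assign job $j$ to machine $i_j$.
2. Independently for each $j$, draw $V_j$ uniformly from $(0,1]$. Put $\alpha_j=a(V_j)$ and $\tau_j=\min\{t:u_j(t)\ge\alpha_j\}$.
3. On each machine, always process the released, unfinished job with the smallest $\tau_j$.

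Preemptive list scheduling by such $\alpha$-points was used on a single machine in [8, 14], and independent $\alpha_j$ appear in [7, 13]. Non-uniform offsets, combined with an exponential estimate of the probability of idleness, are due to Im and Li [10]. Our analysis bounds work and idle time together, at each instant, by Lemma 2.2. The hypothesis of that lemma then determines the function $a$.

Let $F$ be the distribution function of $\alpha_j$, so that $F(a(v))=v$. Ties among the $\tau_j$ have probability zero, and

$$\Pr[\tau_j\le t\mid i_j,A_j]=F(u_j(t)),\qquad r_j\le\tau_j\le d_j-(1-\alpha_j)p_j.\tag{2.2}$$

**Theorem 2.3.** *Let $\rho=1.534$ and $a(v)=v/\min\{1,\rho-e^{-v}\}$. For every fractional schedule, Priority Rounding produces a preemptive schedule without migration such that $\mathrm E[C_j]\le\rho\,\mathrm E[d_j]$ for all $j$.*

*Proof.* The function $a$ is strictly increasing because $(1+v)e^{-v}<\rho$, and $a(1)=1$. Its definition gives $F(u)=uf(u)$, where $f(u)=\min\{1,\rho-e^{-F(u)}\}$.

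Condition on $i_j=i$, $A_j$, and $\alpha_j$. Let $K$ be the set of jobs $k$ on machine $i$ with $\tau_k<\tau_j$. Before $C_j$, the machine works on $K\cup\{j\}$, except at those times before $r_j$ at which no job of $K$ is released and unfinished. Lemma 2.1, with $s_k=r_k$ and $B_k=A_k$, yields

$$C_j\le p_j+\sum_{k\in K}p_k+\Bigl|[0,r_j]\setminus\bigcup_{k\in K}A_k\Bigr|.$$

Put $z_k=F(u_k(\tau_j))$ and $f_k=f(u_k(\tau_j))$. Then $p_kz_k=f_k\,|A_k\cap[0,\tau_j]|$. By (2.2) and independence, the conditional expectation of $C_j$ is at most

$$p_j+\int_0^{\tau_j}\sum_{k\ne j}\mathrm E[\chi_k(s)f_k]\,ds+\int_0^{r_j}\prod_{k\ne j}\bigl(1-\mathrm E[\chi_k(s)z_k]\bigr)\,ds .$$

On $[0,r_j]$, the two integrands add up to at most $\rho$ by Lemma 2.2. On $[r_j,\tau_j]$, the first is at most $1$ because $f_k\le1$. With $c=\rho-1$, the bound becomes

$$p_j+\tau_j+c\,r_j\le d_j+c\,r_j+\alpha_jp_j .$$

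Since $r_j+p_j\le d_j$, it remains to show that $\mathrm E[\alpha_j]\le c$. Let $v_1=\ln(1/c)$, so that $a(v)=v$ for $v\ge v_1$. Expanding $1/(\rho-e^{-v})$ as a geometric series on $[0,v_1]$ gives

$$\mathrm E[\alpha_j]=\frac12+\frac1\rho\Bigl(\sum_{\ell\ge1}\frac{1-c^\ell}{\ell^2\rho^\ell}-v_1\ln\rho-\frac{c\,v_1^2}2\Bigr)<\frac12+\frac{0.425-0.2684-0.105}{1.534}<0.534.\qquad∎$$

For non-preemptive schedules we use the sequencing rule of the on-line algorithm in [13]. We replace the last step by the following.

3′. On each machine, process the jobs without interruption in order of increasing $\tau_j$. Start each job $j$ as early as possible, but not before $\tau_j$.

**Theorem 2.4.** *Let $\rho=1.85$ and $a(v)=\frac1\rho\ln\frac{\rho e^v-1}{\rho-1}$. For every fractional schedule, Priority Rounding with Step 3′ produces a non-preemptive schedule such that $\mathrm E[C_j]\le\rho\,\mathrm E[d_j]$ for all $j$.*

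*Proof.* We have $a(1)<0.85$ and $a'(v)=1/(\rho-e^{-v})$. Hence $F$ has a density $F'$ with $F'+e^{-F}\le\rho$. Condition, and define $K$, as before.

The machine can be idle before the start of $j$ only at a time $s<\tau_j$ that lies in no interval $(\tau_k,C_k)$ with $k\in K$. Apply Lemma 2.1 with $s_k=\tau_k$ and $B_k=A_k\cap[\tau_k,\infty)$. For $s<\tau_j$, the event that $k\in K$ and $s\in B_k$ has probability $\mathrm E[\chi_k(s)F(u_k(s))]$. Moreover, $p_kF(u_k(\tau_j))=\int_{A_k\cap[0,\tau_j]}F'(u_k(s))\,ds$. The conditional expectation of $C_j$ is therefore at most

$$p_j+\int_0^{\tau_j}\Bigl(\sum_{k\ne j}\mathrm E[\chi_k(s)F'(u_k(s))]+\prod_{k\ne j}\bigl(1-\mathrm E[\chi_k(s)F(u_k(s))]\bigr)\Bigr)ds .$$

By Lemma 2.2, this is at most $p_j+\rho\tau_j$. In view of (2.2), it suffices that $\rho\,\mathrm E[\alpha_j]\le\rho-1$. Indeed,

$$\rho\,\mathrm E[\alpha_j]=\frac12+\ln\frac\rho{\rho-1}-\sum_{\ell\ge1}\frac{1-e^{-\ell}}{\ell^2\rho^\ell}<0.5+0.7778-0.4285<0.85,$$

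where the first five terms of the series suffice. ∎

Applying both theorems to uniform fractional schedules gives the following.

**Corollary 2.5.** *The price of the uniform assignment is at most $1.534$ for $\mathrm P\,|\,r_j,\mathrm{pmtn}\,|\sum w_jC_j$ and at most $1.85$ for $\mathrm P\,|\,r_j\,|\sum w_jC_j$. The second bound holds even relative to the preemptive optimum.*

## 3. On-Line Scheduling with Unit Weights

Priority Rounding needs a good fractional schedule for the whole instance. On identical machines, the following algorithm needs no such information.

**Algorithm Local WSRPT**

1. When a job is released, assign it to a machine chosen independently and uniformly at random.
2. On each machine, always process a released, unfinished job with the largest ratio $w_j/q_j(t)$, where $q_j(t)$ is its remaining processing time.

For unit weights, the second step is SRPT. Order the jobs on each machine by release date, breaking ties by index. Write $k\prec j$ if $k$ is on the same machine as $j$ and precedes it in this order.

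We use two known facts about a single machine and include their short proofs. The first underlies the dual-fitting analysis of Anand, Garg, and Kumar [2]. The second is a form of the dominance property of SRPT; see Smith [17].

**Lemma 3.1.** *For any assignment, the schedule of Step 2 satisfies*

$$\sum_jw_jC_j=\sum_j\bigl(w_j(r_j+p_j)+I_j\bigr),\qquad\text{where}\quad I_j=\sum_{k\prec j}\min\{w_jq_k(r_j),\,w_kp_j\}.$$

*Proof.* On one machine, let $\Phi=\sum_kw_kq_k+\sum_{\{k,l\}}\min\{w_kq_l,w_lq_k\}$. The sums range over the released jobs and their unordered pairs. The release of $j$ increases $\Phi$ by $w_jp_j+I_j$. While job $k$ runs, the term of a pair $\{k,l\}$ with $l$ unfinished equals $w_lq_k$. So $\Phi$ decreases at a rate equal to the total weight of the released, unfinished jobs. Its total decrease is thus $\sum_jw_j(C_j-r_j)$, and it starts and ends at zero. ∎

**Lemma 3.2.** *For all $t$ and $p>0$, SRPT minimizes $\sum_{k:\,r_k\le t}\min\{q_k(t),p\}$ among all preemptive single-machine schedules of a given set of jobs.*

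*Proof.* Let $R_\ell$ be the sum of all but the $\ell$ largest remaining processing times of released jobs. In any schedule, $R_\ell$ decreases at rate at most $1$. Under SRPT it decreases at rate $1$ whenever it is positive. The release of job $k$ replaces $R_\ell$ by $\min\{R_\ell+p_k,R_{\ell-1}\}$, where $R_{-1}=\infty$. By induction over the releases, SRPT minimizes every $R_\ell$ at all times. The sum in the statement equals $\min_{\ell\ge0}(\ell p+R_\ell)$. ∎

We state the main estimate for general fractional schedules, since Section 6 uses it too.

**Lemma 3.3.** *Assign the jobs according to a fractional schedule, and run SRPT on every machine. Then*

$$\mathrm E\Bigl[\sum_jC_j\Bigr]\le\sum_j\mathrm E\bigl[d_j+\mu(r_j+p_j)\bigr]$$

*with $\mu=1/2$. If the fractional schedule is uniform, this holds with $\mu=(m-1)/(2m)$.*

*Proof.* Let $N_j(s)$ be the number of jobs $k\ne j$ with $i_k=i_j$ and $s\in A_k$. Fix all random choices and a job $j$. For $k\prec j$, put $q_k^*=|A_k\cap[r_j,\infty)|$.

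We compare SRPT with another schedule of the jobs $k\prec j$. At each time $s<r_j$, it processes the first of these jobs with $s\in A_k$, if there is one. Its remaining processing times $q_k'$ at time $r_j$ satisfy $q_k'\ge q_k^*$ and

$$\sum_{k\prec j}(q_k'-q_k^*)\le\int_0^{r_j}(N_j(s)-1)^+\,ds\le\int_0^{r_j}\binom{N_j(s)}2ds .$$

With unit weights, Lemma 3.2 therefore gives

$$I_j\le\sum_{k\prec j}\min\{q_k^*,p_j\}+\int_0^{r_j}\binom{N_j(s)}2ds .$$

If $d_k\le d_j$, then $A_k\cap[r_j,\infty)\subseteq A_j\cup W_j$. Otherwise $A_j\subseteq A_k\cup W_k$. In both cases,

$$\min\{q_k^*,p_j\}\le|A_j\cap A_k|+|W_j\cap A_k|+|W_k\cap A_j|.$$

We sum over all pairs $k\prec j$ and split $|A_j\cap A_k|$ equally between the two jobs. Lemma 3.1 then yields

$$\sum_jC_j\le\sum_j\Bigl(r_j+p_j+\int_{W_j}N_j+\frac12\int_{A_j}N_j+\int_0^{r_j}\binom{N_j}2\Bigr).\tag{3.1}$$

Now condition only on $(i_j,A_j)$. By (2.1) and independence, $\mathrm E[N_j(s)]\le1$ and $\mathrm E\binom{N_j(s)}2\le1/2$. In the uniform case, $\mathrm E\binom{N_j(s)}2\le\binom m2/m^2=(m-1)/(2m)$ for all $s$, and $\mathrm E[N_j(s)]\le(m-1)/m$ for $s\in A_j$. Substituting these bounds into (3.1) proves the claim. ∎

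Call an assignment rule *oblivious* if the joint distribution of the machines of jobs $1,\dots,n$ depends only on $n$ and $m$. Such a rule may correlate its choices.

**Theorem 3.4.** *On $m$ identical machines, Local WSRPT is $\bigl(\frac32-\frac1{2m}\bigr)$-competitive for $\mathrm P\,|\,r_j,\mathrm{pmtn}\,|\sum C_j$. No oblivious assignment rule has a smaller guarantee, even if every machine is then scheduled optimally off-line.*

*Proof.* The upper bound follows from Lemma 3.3 and $r_j+p_j\le d_j$.

For the lower bound, we hide the example of [13, Theorem 3.8] among negligible jobs. Release $n$ jobs at time $0$. Give length $1$ to a uniformly random set of $m$ of them, and length $n^{-3}$ to the others. The optimum is at most $m+1/n$.

In any assignment, at least a fraction $(n/m-1)/(n-1)$ of all pairs of jobs share a machine. The cost is at least $m$ plus the number of pairs of unit jobs that share a machine. Its expectation is thus at least

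$$m+\binom m2\frac{n/m-1}{n-1},$$

which tends to $m+(m-1)/2$ as $n\to\infty$. Some fixed choice of the unit jobs is at least as bad as the average. ∎

## 4. On-Line Scheduling with Arbitrary Weights

With weights, Lemma 3.2 is no longer available. A partly processed job may hold up others and still be preempted by the next arrival. We therefore value the past work of a machine according to how urgent that work was, compared with the arriving job.

Put $\kappa=0.632<1-1/e$ and $b=0.61\kappa=0.38552$. Define

$$h(\sigma)=\begin{cases}(1.09-0.48/\sigma)^+&\text{if }0<\sigma\le1,\\0.61&\text{if }\sigma\ge1,\end{cases}\qquad g(\sigma)=b-\kappa h(\sigma).$$

The function $h$ is non-decreasing, and $g\ge0$. Let $\Gamma(v)=\min\{0.39,\,0.62\ln\frac1{1-v}\}$ for $0\le v<1$, and $\Gamma(v)=0.39$ for $v\ge1$.

**Lemma 4.1.** *For $\theta>0$, $u\in[0,1]$, and $0\le\eta\le\min\{1,v\}$,*

$$\min\{1-\eta,\theta\}+\int_0^\eta h\Bigl(\frac\theta{1-\xi}\Bigr)d\xi\le u\bigl(1-g(\theta)\bigr)+(1-u)\,\theta\bigl(1+\Gamma(v)\bigr).$$

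*Proof.* Denote the left-hand side by $Q(\eta)$. It suffices to treat $u=0$ and $u=1$. If $\theta\ge1$, then $Q(\eta)\le1$ and $g(\theta)=0$, and both cases follow.

Let $\theta<1$. The function $Q$ decreases for $\eta\ge1-\theta$, so we may assume $\eta\le1-\theta$. Substituting $\sigma=\theta/(1-\xi)$ gives

$$Q(\eta)=\theta\Bigl(1+\int_\theta^{\theta/(1-\eta)}\frac{h(\sigma)}{\sigma^2}\,d\sigma\Bigr).$$

The integral is at most

$$G(\theta):=\int_\theta^1\frac{h(\sigma)}{\sigma^2}\,d\sigma=\frac{0.61^2-h(\theta)^2}{0.96}<0.39 .$$

Since $1.09^2<4\cdot0.62\cdot0.48$, we have $h(\sigma)\le0.62\sigma$. Hence the integral is also at most $0.62\ln\frac1{1-\eta}$. This settles the case $u=0$.

For $u=1$, we show that $\psi(\theta)=\theta(1+G(\theta))+g(\theta)$ is at most $1$. On $(0,48/109]$ we have $h=0$, and $\psi$ is increasing. On $[48/109,1]$, $\psi$ is an affine function plus $(0.48\kappa-0.24)/\theta$, and is therefore convex. Finally, $\psi(48/109)<0.997$ and $\psi(1)=1$. ∎

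Fix a preemptive schedule on $m$ identical machines, with $A_k$, $u_k$, $W_k$, and $d_k$ as in Section 2. Index the jobs by non-decreasing release dates. Fix a job $j$ and its machine in Local WSRPT. Each job $k<j$ then satisfies $k\prec j$ independently with probability $1/m$. Put $\theta_k=(w_k/p_k)/(w_j/p_j)$. For $k\prec j$, let $\eta_k=1-q_k(r_j)/p_k$ be the fraction of $k$ that the algorithm has processed by time $r_j$.

**Lemma 4.2.** *With this notation,*

$$\mathrm E\Bigl[\sum_{k\prec j}p_k\int_0^{\eta_k}h\Bigl(\frac{\theta_k}{1-\xi}\Bigr)d\xi\Bigr]\ge\frac\kappa m\sum_{k<j}h(\theta_k)\,p_ku_k(r_j).$$

*Proof.* For $s<r_j$, let $H(s)=h(\theta_kp_k/q_k(s))$ if the machine of $j$ processes job $k$ at time $s$, and let $H(s)=0$ if it is idle. The sum inside the expectation equals $\int_0^{r_j}H(s)\,ds$.

Fix $y>0$, and let $K_y=\{k\prec j:h(\theta_k)>y\}$. By the priority rule and the monotonicity of $h$, we have $H(s)>y$ whenever a job of $K_y$ is released and unfinished. Lemma 2.1 gives

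$$|\{s\in[0,r_j):H(s)>y\}|\ge\Bigl|[0,r_j]\cap\bigcup_{k\in K_y}A_k\Bigr|.$$

Suppose that $s$ lies in $A_k$ for exactly $\ell$ jobs $k<j$ with $h(\theta_k)>y$. Then $\ell\le m$, and $s$ belongs to the union with probability $1-(1-1/m)^\ell\ge1-e^{-\ell/m}\ge\kappa\ell/m$. So the right-hand side has expectation at least

$$\frac\kappa m\sum_{k<j:\ h(\theta_k)>y}p_ku_k(r_j).$$

Integrating over $y$ completes the proof. ∎

**Theorem 4.3.** *On any number of identical machines, Local WSRPT is $1.615$-competitive for $\mathrm P\,|\,r_j,\mathrm{pmtn}\,|\sum w_jC_j$.*

*Proof.* For $t\ge r_k$, put

$$\varphi_k(t)=\bigl(1-u_k(t)\bigr)\Bigl(1+\Gamma\Bigl(\frac{t-r_k}{p_k}\Bigr)\Bigr).$$

Let $n_j^-(s)$ and $n_j^+(s)$ count the jobs $k<j$ and $k>j$, respectively, with $s\in A_k$. Their sum is at most $m$.

Fix $j$ and $t\in A_j$. We have $I_j=w_j\sum_{k\prec j}p_k\min\{1-\eta_k,\theta_k\}$. Apply Lemma 4.1 to each term, with $u=u_k(t)$ and $v=(t-r_k)/p_k\ge\eta_k$. Then take expectations and use Lemma 4.2. Since $g(\theta_k)u_k(t)+\kappa h(\theta_k)u_k(r_j)\ge b\,u_k(r_j)$, we obtain

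$$\begin{aligned}\mathrm E[I_j]&\le\frac{w_j}m\sum_{k<j}p_k\bigl(u_k(t)-b\,u_k(r_j)\bigr)+\frac{p_j}m\sum_{k<j}w_k\varphi_k(t)\\&\le(1-b)\,w_jr_j+\frac{w_j}m\int_{r_j}^tn_j^-(s)\,ds+\frac{p_j}m\sum_{k<j}w_k\varphi_k(t).\end{aligned}$$

Now average over $t\in A_j$. The fraction of $A_j$ that lies after time $s$ is $1-u_j(s)\le\varphi_j(s)$. Hence

$$\mathrm E[I_j]\le(1-b)\,w_jr_j+\frac{w_j}m\int_{r_j}^\infty\varphi_j\,n_j^-+\frac1m\sum_{k<j}w_k\int_{A_j}\varphi_k .$$

Summed over $j$, the last terms give $\sum_k\frac{w_k}m\int_{r_k}^\infty\varphi_k\,n_k^+$. Consequently,

$$\sum_j\mathrm E[I_j]\le\sum_jw_j\Bigl((1-b)\,r_j+\int_{r_j}^\infty\varphi_j\Bigr).\tag{4.1}$$

We have $\int_{r_j}^\infty(1-u_j)\le p_j/2+|W_j|$ and $u_j(r_j+vp_j)\le v$. Writing $1+\Gamma=1.39-(0.39-\Gamma)$, we get

$$\begin{aligned}\int_{r_j}^\infty\varphi_j&\le1.39\Bigl(\frac{p_j}2+|W_j|\Bigr)-p_j\int_0^1(1-v)\bigl(0.39-\Gamma(v)\bigr)dv\\&=1.39\,|W_j|+p_j\Bigl(\frac12+\int_0^1(1-v)\Gamma(v)\,dv\Bigr).\end{aligned}$$

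Integration by parts shows that the last integral equals $0.155\,(1-e^{-39/31})<0.111$. By Lemma 3.1 and (4.1),

$$\mathrm E\Bigl[\sum_jw_jC_j\Bigr]\le\sum_jw_j\bigl(1.61448\,r_j+1.611\,p_j+1.39\,|W_j|\bigr)\le1.615\sum_jw_jd_j.\qquad∎$$

## 5. A Lower Bound without Preemption

An optimal schedule can reserve one machine for short, urgent jobs. The uniform assignment spreads these jobs over all machines, where long jobs block them. The following instance combines this effect with collisions among the long jobs. Its exponential weights are modeled on single-machine constructions that give the ratio $e/(e-1)$; see [6, 7].

**Theorem 5.1.** *The price of the uniform assignment for $\mathrm P\,|\,r_j\,|\sum w_jC_j$, taken over all $m$, exceeds $1.756$.*

*Proof.* Let $(T_1,T_2,T_3)=(0.6,\,0.3,\,0.1)$ and $\omega(t)=\sum_{\ell:\,t<T_\ell}e^{T_\ell-t}$. For $0\le\theta\le1$, direct integration gives

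$$\int_\theta^1(\theta+1-t)\,\omega(t)\,dt=\sum_\ell(T_\ell-\theta)^+,\qquad R:=\int_0^1t\,\omega(t)\,dt=\sum_\ell(e^{T_\ell}-1-T_\ell)<0.2772 .$$

The instance has $m-1$ *long* jobs with release date $0$, length $1$, and weight $1$. Let $M$ be a large integer. At each multiple $t<T_1$ of $1/M$, a *short* job of length $1/M$ and weight $m\,\omega(t)/M$ is released. We first let $M\to\infty$ with $m$ fixed. Placing all short jobs on one machine shows that the optimum is at most $m(1+R)+o(1)$.

Consider one machine under the uniform assignment. The weight of its short jobs released in $[0,t]$ converges in probability to $\int_0^t\omega$. By monotonicity, the convergence is uniform in $t$. Hence the following estimates hold with probability $1-o(1)$, simultaneously for all non-preemptive schedules of this machine.

Let $N$ be the number of long jobs on the machine. If $N=0$, its cost is at least $R-o(1)$. Otherwise, let the first long job start at time $\theta$. The long jobs cost at least $N(N+1)/2+N\theta$. A short job released after $\theta$ cannot finish before $\theta+1$. So the short jobs cost at least $R+\sum_\ell(T_\ell-\theta)^+-o(1)$. Since $\theta+(T_\ell-\theta)^+\ge T_\ell$, the cost of the machine is in all cases at least

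$$\frac{N(N+1)}2+R+\sum_{\ell\le\min\{N,3\}}T_\ell-o(1).$$

The variable $N$ is binomial with parameters $m-1$ and $1/m$. As $m\to\infty$, we have $\mathrm E[N(N+1)/2]\to3/2$ and

$$\sum_\ell T_\ell\Pr[N\ge\ell]\to1-\frac{1.45}e>0.4665 .$$

The price is therefore at least $1+0.9665/1.2772>1.756$. ∎

In the uniform fractional schedule of this example, every set $A_j$ is an interval. The theorem thus also limits independent rounding of the non-preemptive time-indexed LP used in [10]. Whatever sequencing rule follows the assignment, it cannot guarantee a factor of $1.756$ for all feasible solutions of that LP.

## 6. An Interval-Indexed LP Relaxation

To obtain algorithms for unrelated machines, we compute a fractional schedule whose value is close to the optimum or below it. Assume that the processing times and release dates are integers. Some optimal schedule finishes by time $T=\max_{i,j}r_{ij}+\sum_j\max_ip_{ij}$.

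As in [13, Section 5], we use geometrically growing intervals. Fix a rational $\delta>0$. Let $0=t_0<t_1<\dots<t_L$ consist of $0$, all release dates, and the powers of $1+\delta$ from $1$ up to the first one that is at least $T$. Put $\Delta_k=t_k-t_{k-1}$.

The variable $x_{ij\ell}$ indicates that job $j$ is assigned to machine $i$ with deadline $t_\ell$. The variable $y_{ij\ell k}$ is the share of $[t_{k-1},t_k)$ that it then occupies. This variable exists only if $k\le\ell$ and $t_{k-1}\ge r_{ij}$. All variables are non-negative.

$$\begin{aligned}\min\quad&\sum_{i,j,\ell}w_j\,t_\ell\,x_{ij\ell}\\\text{s.t.}\quad&\sum_{i,\ell}x_{ij\ell}=1&&\text{for all }j,&&(6.1)\\&\sum_k\Delta_k\,y_{ij\ell k}=p_{ij}\,x_{ij\ell}&&\text{for all }i,j,\ell,&&(6.2)\\&\sum_{j,\ell}y_{ij\ell k}\le1&&\text{for all }i,k,&&(6.3)\\&y_{ij\ell k}\le x_{ij\ell}&&\text{for all }i,j,\ell,k.&&(6.4)\end{aligned}$$

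The size of this LP is polynomial in the input size and $1/\delta$.

**Lemma 6.1.** *The optimal LP value is at most $1+\delta$ times the value of an optimal preemptive schedule without migration. For every feasible LP solution, there is a fractional schedule of no greater value with $\Pr[i_j=i]=\sum_\ell x_{ij\ell}$.*

*Proof.* Take an optimal schedule that finishes by $T$. Round each completion time up to the next point $t_\ell$, and give the variables their intended values. The constraints hold. Since completion times are at least $1$, each grows by a factor of at most $1+\delta$.

Conversely, let each job $j$ independently choose $(i,\ell)$ with probability $x_{ij\ell}$. View each interval $[t_{k-1},t_k)$ as a circle, and place an arc of length $\Delta_ky_{ij\ell k}/x_{ij\ell}$ on it uniformly at random. This is possible by (6.4). Let $A_j$ be the union of these arcs. Then $A_j\subseteq[r_{ij},t_\ell)$, and $|A_j|=p_{ij}$ by (6.2). For $s\in[t_{k-1},t_k)$, we have $\Pr[i_j=i,\ s\in A_j]=\sum_\ell y_{ij\ell k}$. So (6.3) implies (2.1). ∎

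**Theorem 6.2.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time $(1.534+\varepsilon)$-approximation algorithm for $\mathrm R\,|\,r_{ij},\mathrm{pmtn}\,|\sum w_jC_j$ without migration. For unit weights, the guarantee is $3/2+\varepsilon$.*

*Proof.* Solve the LP, and assign each job $j$ independently to machine $i$ with probability $\sum_\ell x_{ij\ell}$. By Lemma 6.1 and Theorem 2.3, the expected sum of the single-machine optima is at most $1.534(1+\delta)$ times the optimum. Afrati et al. [1] give, for every fixed $\delta>0$, a polynomial-time $(1+\delta)$-approximation algorithm for $1\,|\,r_j,\mathrm{pmtn}\,|\sum w_jC_j$. Apply it to each machine. For unit weights, run SRPT instead and use Lemma 3.3. Both claims follow by choosing $\delta$ small enough. ∎

## 7. Concluding Remarks and Open Problems

With preemption and unit weights, release dates leave the price of the uniform assignment unchanged for every $m$. With arbitrary weights this already fails for $m=2$, as the following limiting instance shows.

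Take one job of unit length and weight, released at time $0$. Add a stream of infinitesimal jobs with $w_j/p_j=4/3$ whose work arrives at rate $1$ during $[0,1]$. The optimum is $5/3$, and no job waits. Under the uniform assignment, the machine of the long job receives half of the stream. If it processes $\theta/2$ units of the stream before completing the long job, the additional cost is at least

$$\frac\theta2+\frac23\int_\theta^1\Bigl(1-\frac t2\Bigr)dt\ge\frac{11}{24}.$$

So the price on two machines is at least $51/40>5/4$.

It remains open whether the weighted preemptive price, taken over all $m$, is exactly $3/2$, and whether Local WSRPT attains it. Without preemption, the gap between $1.756$ and $1.85$ remains. Our upper bound in that case is off-line. We do not know how closely it can be approached on-line when each machine sees only its own jobs.
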